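# Minimax confidence bands and coefficient rates in longitudinal partially linear single-index models with known, possibly singular, Gaussian covariances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much the within-subject covariance can improve inference in a partially linear single-index model with a bounded number of visits per subject. The errors are Gaussian with known, possibly singular, covariance matrices whose diagonals are bounded above and below. The covariates are bounded and i.i.d. over visits with a known nondegenerate law, and the link has a bounded second derivative. One function of the leave-one-out prediction variances gives the minimax order of both the coefficient error and the width of a simultaneous confidence band for the centered link. When the prediction weights are bounded, it also gives the exact asymptotic width, which is attained without knowing the coefficients. The optimal coefficient rate ranges from $n^{-1/2}$ to $n^{-5/2}$. For AR(1) errors observed at two or more independent uniform times it is $(n\log n)^{-1/2}$, and the narrowest band has width of order $n^{-2/5}$, with no logarithmic factor.

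**Keywords and phrases:** Exact minimax constant, longitudinal data, oracle efficiency, simultaneous confidence band, singular covariance.

## 1. Introduction

Correlation between repeated measurements allows part of the noise at one visit to be predicted from the others. We ask how much this is worth in the partially linear single-index model

$$Y_{ij}=X_{ij}^T\beta+\phi(Z_{ij}^T\theta)+\varepsilon_{ij},\qquad 1\le j\le N_i,\quad 1\le i\le n, \tag{1.1}$$

where $\Theta=(\beta,\theta)$ and the link $\phi$ are unknown.

Wang (2003) showed how to use the covariance to reduce the variance of a kernel smoother. Wang et al. (2005) and Lin and Carroll (2006) developed the related semiparametric efficiency theory. Chen et al. (2015) and Cai and Wang (2019) treated model (1.1). These works concern the regular case of finite information per subject, in which the covariance affects constants but not rates.

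Simultaneous confidence bands (SCBs) go back to Bickel and Rosenblatt (1973); see Cao et al. (2018) for sparse longitudinal data. Korostelev (1993), Donoho (1994) and Gaïffas (2007) found exact sup-norm minimax constants for independent errors. Berger et al. (2023) found sup-norm rates for functional means.

For model (1.1), Cai, Jin and Wang (2020) constructed an SCB from a local linear estimator and any $\sqrt n$-consistent estimator of $\Theta$. Their band is of larger order than $(\log n/n)^{2/5}$ whatever the correlation. They close by proposing better use of the covariance or precision matrix to improve the estimators of $\Theta$ and $\phi$. Their assumptions bound only the diagonal of the covariance matrices, and their simulations combine independently drawn covariates with continuous-time AR(1) errors. Nearly singular covariances are therefore part of their setting.

We find the limit of such improvements for Gaussian errors with known covariances and covariates that are i.i.d. over visits with a known law. The theorems cover every sequence of covariance matrices with diagonals bounded above and below. Some special cases follow.

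| Errors and visit times | Band for centered link | $\beta$ and $\theta$ |
|---|---|---|
| Eigenvalues bounded below | $(\log n/n)^{2/5}$ | $n^{-1/2}$ |
| AR(1), $N\ge2$ independent uniform times | $n^{-2/5}$ | $(n\log n)^{-1/2}$ |
| Correlation $e^{-(t-s)^2}$, two such times | $(\log n/n)^{2/3}$ | $n^{-5/6}$ |
| Rank one, $N_i\ge2$ | $(\log n/n)^2$ | $n^{-5/2}$ |

The first row is the classical case. Beyond it, Fisher information no longer describes the problem. A very precise subject supplies a nearly exact relation between values of $\phi$ at distant points, and each such relation is of bounded use. For the band this leads to a nonquadratic version of Donoho's optimal recovery problem. For the coefficients, we show that an unknown link can absorb these relations as long as they form a subcritical random graph.

The upper bounds use the residual correction of Wang (2003), the finite-net argument of Barron and Cover (1991), the clipped likelihood ratios of Huber (1965), and estimation by pairwise tests as in Birgé (2006). Measuring difficulty by a Hellinger modulus is due to Donoho and Liu (1991). Differencing close observations to remove a continuous term is familiar from Yatchew (1997).

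Section 2 states the theorems and Section 3 the supporting propositions. Section 4 constructs the estimators, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. Asymptotic theory for the narrowest SCB

Write $W_{ij}=(X_{ij},Z_{ij})\in\mathbb R^p\times\mathbb R^q$ with $p\ge1$, $q\ge2$, and $U_{ij}=Z_{ij}^T\theta$. A single subscript $i$ denotes the vector over the visits of subject $i$. Fix an interval $J=[a_0,b_0]\subset(-1,1)$, with sup norm $\|\cdot\|_J$. Our assumptions are as follows.

**(A1)** *$\Theta$ belongs to $\mathcal P=\{|\beta|\le B_0,\ |\theta|=1,\ \theta_1\ge c_\theta\}$, where $0<c_\theta<1$. The link belongs to the class $\mathcal F$ of functions on $[-1,1]$ such that $|\phi|,|\phi'|\le B_0$, $\phi'$ is $B$-Lipschitz, and $\|\phi'\|_J\ge c_\phi$, where $0<c_\phi<B_0$.*

**(A2)** *$N_i\le N$. The vectors $\varepsilon_i\sim\mathcal N(0,\Sigma_i)$ are independent of each other and of the covariates. The diagonal entries of $\Sigma_i$ lie in $[c_\sigma,C_\sigma]\subset(0,\infty)$. The matrices may be singular and may depend on $n$.*

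**(A3)** *The $W_{ij}$ are i.i.d. copies of $W=(X,Z)$, with $|X|\le B_0$ and $\operatorname{Cov}(X\mid Z)\succeq c_XI$, $c_X>0$. The vector $Z$ is supported on the closed unit ball and has a continuous positive density $p_Z$ there.*

Assumption (A2) adds normality to the variance condition of Cai, Jin and Wang (2020). The lower bound on $\phi'$ identifies $\theta$. By (A3), the density $f_\theta(u)$ of $Z^T\theta$ is bounded, and it is positive and jointly continuous for $|u|<1$. Put $f_*=\min_Jf_\theta$.

Estimators may be randomized, and may use the $\Sigma_i$, the law of $W$ and the constants in the assumptions. Generic constants $c,C$, and those implied by $\asymp$, do not depend on $n$, $\Theta$, $\phi$ or the $\Sigma_i$.

The leave-one-out prediction variances are

$$v_{ij}=\operatorname{Var}(\varepsilon_{ij}\mid\varepsilon_{il},\,l\ne j)=\min\{b^T\Sigma_ib:\ b_j=1\}.$$

One further condition is used only to attain the exact constant.

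**(A4)** *Each minimum is attained at a vector $b_{ij}$ with $|b_{ij}|\le C_b$.*

It holds when $N\le2$, for AR(1) errors at arbitrary times, and when the $\Sigma_i$ come from a fixed finite set.

All our results are expressed through

$$\Psi_n(y)=\sum_{i=1}^n\sum_{j=1}^{N_i}\left\{1-\exp\left(-\frac{y^2}{2v_{ij}}\right)\right\},$$

where a term with $v_{ij}=0$ equals $1\{y\neq0\}$. Roughly, $\Psi_n(y)$ counts the visits able to detect a change of size $y$. Let $h_n\in(0,1)$ and $k_n>0$ be the unique solutions of

$$h_n\Psi_n(h_n^2)=\log(1/h_n),\qquad \Psi_n(k_n^{-2})=k_n. \tag{2.1}$$

Since $cny^2\le\Psi_n(y)\le Nn$ for $|y|\le1$, we have $\log n/n\lesssim h_n\lesssim(\log n/n)^{1/5}$ and $n^{1/5}\lesssim k_n\lesssim n$.

Let $\mathcal G$ consist of the compactly supported functions on $\mathbb R$ with $B$-Lipschitz derivative, and define

$$w_n=w_n(\theta)=\sup\left\{g(0):\ g\in\mathcal G,\ \ f_*\int\Psi_n(g(x))\,dx\le\log(1/h_n)\right\}. \tag{2.2}$$

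A random intercept prevents the level of $\phi$ from being estimated faster than $n^{-1/2}$. Our main target is therefore the centered link $\phi^\circ=\phi-|J|^{-1}\int_J\phi$.

**Theorem 2.1.** *Under (A1)–(A3), $w_n\asymp h_n^2$. For every $\Theta\in\mathcal P$ and $\eta\in(0,1)$,*

$$\sup_{\hat\phi}\ \inf_{\phi\in\mathcal F}P\left\{\|\hat\phi-\phi^\circ\|_J\le(1-\eta)w_n\right\}\to0,$$

*even if $\hat\phi$ may use $\Theta$. The same holds with $\phi$ in place of $\phi^\circ$.*

Apply this to the center of a band with coverage $1-\alpha$ over $\mathcal F$. For some link, the maximal half-width of that band exceeds $(1-\eta)w_n$ with probability at least $1-\alpha-o(1)$.

**Theorem 2.2.** *Under (A1)–(A4), for every $\eta>0$ there is a band $\hat\phi\pm\hat w$ such that*

$$\inf_{\Theta\in\mathcal P,\ \phi\in\mathcal F}P\left\{\|\hat\phi-\phi^\circ\|_J\le\hat w\le(1+\eta)w_n(\theta)\right\}\to1.$$

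*Without (A4), this holds with a constant $C$ in place of $1+\eta$. If $nh_n^4\to\infty$, both statements also hold for $\phi$ itself.*

Thus under (A4) the exact minimax half-width is $w_n$, and an oracle who knows $\Theta$ can do no better. This remains true when $w_n$ is far smaller than the $O_p(n^{-1/2})$ plug-in remainder of Cai, Jin and Wang (2020).

**Theorem 2.3.** *Under (A1)–(A3), for every $\alpha\in(0,1/2)$ there are $c,C>0$ such that, for large $n$, some estimator satisfies*

$$\sup_{\Theta,\phi}P\{|\hat\Theta-\Theta|>Ck_n^{-5/2}\}\le\alpha,$$

*while every estimator satisfies*

$$\sup_{\Theta,\phi}P\{|\hat\beta-\beta|>ck_n^{-5/2}\}>\alpha,\qquad \sup_{\Theta,\phi}P\{|\hat\theta-\theta|>ck_n^{-5/2}\}>\alpha.$$

*Each lower bound holds even when the other coefficient vector is known.*

For example, add $m\le n$ subjects with singular covariance to a sample whose eigenvalues are bounded below. Then $k_n\asymp\max(m,n^{1/5})$. The added subjects supply noiseless contrasts, yet they improve on the order $n^{-1/2}$ only if $m\gg n^{1/5}$.

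## 3. Error decomposition

Let $\sigma_i^2$ be the smallest eigenvalue of $\Sigma_i$, with unit eigenvector $a_i$. Choose its sign and a coordinate $j(i)$ so that $a_{i,j(i)}\ge N^{-1/2}$. Then $\sigma_i^2\le\min_jv_{ij}\le N\sigma_i^2$. For $y>0$ and $t\ge1$,

$$\Psi_n(y)\asymp D(y):=\sum_i\frac{y^2}{y^2+\sigma_i^2},\qquad \Psi_n(y)\le\Psi_n(ty)\le t^2\Psi_n(y). \tag{3.1}$$

Write $h=h_n$, $\ell=\log(1/h)$ and $\Lambda(y)=\Psi_n(h^2y)/\Psi_n(h^2)$. The substitution $g(x)=h^2G(x/h)$ gives

$$w_n/h^2=\sup\left\{G(0):\ G\in\mathcal G,\ f_*\int\Lambda(G)\le1\right\}. \tag{3.2}$$

Define $\Lambda_\rho\le\Lambda$ by replacing $v_{ij}$ with $v_{ij}+\rho^2h^4$ in the numerator. Problem (3.2) is stable under this change and under localization.

**Proposition 3.1.** *Under (A1)–(A3), $w_n\asymp h^2$. For $\eta\in(0,1/2)$ there are $A\ge1$ and $\rho,\gamma\in(0,1)$, independent of $n$ and $\theta$, such that:*

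*(a) some $G\in\mathcal G$ supported in $[-A,A]$ has $G(0)\ge(1-\eta)w_n/h^2$ and $f_*\int\Lambda(G)\le1-\gamma$;*

*(b) every $G$ on $[-A,A]$ with $B$-Lipschitz derivative and $|G(0)|\ge(1+\eta)w_n/h^2$ has $f_*\int_{-A}^A\Lambda_\rho(G)\ge1+\gamma$.*

We next construct a pilot estimator. Fix $r\in(0,1]$ with $D\sqrt r\ge1$, where $D=D(r)$, and put

$$\Omega_i=(\Sigma_i+r^2I)^{-1},\qquad s_i^2=\sigma_i^2+r^2.$$

Assign each subject independently to a pilot sample with probability $\tau$, and otherwise to the main sample. Let $\mathcal M$ be the class of regression functions allowed by (A1), and $m$ the true one. Take a smallest sup-norm net in $\mathcal M$ of radius $\delta_0=r(D\sqrt r)^{-2/5}$. Let $\tilde m$, with parameters $(\tilde\Theta,\tilde\phi)$, minimize

$$Q(m^*)=\sum_{i\text{ pilot}}(Y_i-m_i^*)^T\Omega_i(Y_i-m_i^*)$$

over the net, where $m_i^*=(m^*(W_{ij}))_j$.

Put $\Delta=m-\tilde m$ and $\mathcal L(\Delta)=\sum_{i=1}^nE\min(1,\Delta_i^T\Omega_i\Delta_i)$. Here and in (3.3) and (3.5), expectations are over fresh covariates with $\Delta$ held fixed.

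**Proposition 3.2.** *Under (A1)–(A3), $E\mathcal L(\Delta)\le C\tau^{-1}D(D\sqrt r)^{-4/5}$. If $\mathcal L(\Delta)\le\delta D$ and $\delta$ is below a fixed constant, then $|\tilde\Theta-\Theta|\le C_1r\sqrt\delta$. In that case there is also a number $c_\Delta$, with $|c_\Delta|\le\sup|\Delta|$, such that*

$$\sum_iE\min\left\{1,\frac{(\Delta(W)-c_\Delta)^2}{s_i^2}\right\}\le C\delta D,\qquad E\min\left\{1,\frac{(\Delta(W)-c_\Delta)^2}{r^2}\right\}\le C\delta. \tag{3.3}$$

For the main sample, put $\tilde U_{ij}=Z_{ij}^T\tilde\theta$ and form the pseudo-responses

$$R_{ij}=\tilde\phi(\tilde U_{ij})+b_{ij}^T(Y_i-\tilde m_i)+\rho r\,e_{ij},$$

where the $e_{ij}$ are additional independent standard normal variables.

**Proposition 3.3.** *Assume (A1)–(A4) and $\mathcal L(\Delta)\le\delta D$, with $\delta$ as above. Given the pilot and the covariates, $R_{ij}$ is normal with variance $v_{ij}+\rho^2r^2$ and mean*

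$$\phi(\tilde U_{ij})-c_\Delta+\Gamma_{ij}+O(r\sqrt\delta). \tag{3.4}$$

*The term $\Gamma_{ij}$ does not depend on $W_{ij}$, and*

$$\sum_{i,j}E\min\{1,\Gamma_{ij}^2/(v_{ij}+r^2)\}\le C\delta D. \tag{3.5}$$

## 4. Implementation

The procedures below establish attainability. They search over finite nets and are not designed for fast computation. Their constants are chosen in the proofs.

**The band.** Take $r=h^2$ and $\tilde w=w_n(\tilde\theta)$. Use an equally spaced grid of $O(\ell/h)$ points of $J$, including its endpoints, with mesh at most $h/\ell$. At each grid point $u$, set $I_u=[u-Ah,u+Ah]$ and proceed as follows.

1. Consider the functions $\nu$ on $I_u$ with $|\nu|\le3B_0+2B_0^2$, $|\nu'|\le B_0$ and $B$-Lipschitz derivative. Let $\mathcal V_u$ be a maximal $\zeta r$-separated subset in the sup norm.
2. Keep the main-sample subjects having exactly one $\tilde U_{ij}$ in $I_u$. For $\mu,\nu\in\mathcal V_u$, evaluate at $R_{ij}$ the ratio of the normal densities with means $\mu(\tilde U_{ij})$ and $\nu(\tilde U_{ij})$ and variance $v_{ij}+\rho^2r^2$. Take its square root and clip it to $[1/K,K]$. Say that $\mu$ *beats* $\nu$ if the product of these factors is at least one.
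3. Say that $\nu$ *survives* if no $\mu$ with $|\mu(u)-\nu(u)|\ge2(1+\eta)\tilde w$ beats it. Let $\check\phi(u)$ be the midrange of the survivors' values at $u$, or zero if none survives.

Interpolate $\check\phi$ linearly. Let $\bar\phi$ be $\tilde\phi$ clipped to $[\check\phi-3\tilde w,\check\phi+3\tilde w]$. The band has center $\hat\phi=\check\phi-|J|^{-1}\int_J\bar\phi$ and half-width $\hat w=(1+3\eta)\tilde w$.

**The coefficients.** Compute the pilot with $\tau=1/2$ and $r=(t/k_n)^2$, where $t$ is a large constant. Put $\omega_i=r/s_i$ and

$$H_\vartheta(x,z)=\begin{pmatrix}x-E(X\mid Z=z)\\ \tilde\phi'(z^T\vartheta)(I-\vartheta\vartheta^T)z/p_Z(z)\end{pmatrix},$$

$$e_i(\Theta^*)=s_i^{-1}\sum_ja_{ij}\{Y_{ij}-X_{ij}^T\beta^*-\tilde\phi(Z_{ij}^T\theta^*)\},$$

$$S(\Theta^*)=\sum_{i\text{ main}}\omega_iH_{\tilde\theta}(W_{i,j(i)})\arctan e_i(\Theta^*).$$

Let $\hat\Theta$ minimize $|S|$ over $\{\Theta^*\in\mathcal P:|\Theta^*-\tilde\Theta|\le C_1r\sqrt\delta\}$, where $\delta$ is a small constant.

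## 5. Examples

Suppose $\varepsilon_{ij}=\varepsilon_i(t_{ij})$ for a Gaussian process, with observed visit times independent of everything else. The theorems then apply conditionally on the times, and the asymptotic relations below hold in probability. Assume (A1) and (A3), and let $E_*$ be the infimum of $\int g^2$ over compactly supported $g$ with $g(0)=1$ and $1$-Lipschitz derivative.

**Corollary 5.1.** *Let every subject have $N\ge2$ independent uniform visit times on $[0,1]$, and let the error covariance be $\sigma^2e^{-\lambda|t-s|}$ with $\lambda>0$. The minimax coefficient rate is $(n\log n)^{-1/2}$. The exact minimax half-width, for $\phi^\circ$ and for $\phi$, is*

$$w_n\sim B^{1/5}\left\{\frac{\lambda\sigma^2}{2N(N-1)f_*E_*\,n}\right\}^{2/5}.$$

Rare close visits supply a logarithmic gain that cancels the logarithmic cost of simultaneous coverage.

The sampling of times matters. Under the jittered schedule simulated by Cai, Jin and Wang (2020), the gap density is $O(x)$ near zero. For their AR(1) errors this gives $E(1/v_{ij})<\infty$, so the classical orders cannot be improved.

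**Corollary 5.2.** *Let every subject have two independent uniform visit times on $[0,1]$. Let the error correlation be $\exp(-\lambda|t-s|^{2H})$, with constant variance, $\lambda>0$ and $1/2<H\le1$. Then*

$$w_n\asymp(\log n/n)^{2H/(H+2)},\qquad k_n^{-5/2}\asymp n^{-5H/(2H+4)}.$$

*If $\theta$ and $\phi$ are known, $\beta$ can be estimated within $Cn^{-H}$ at any fixed confidence level.*

Since $1/2<5H/(2H+4)<H$, the optimal rate beats $n^{-1/2}$, but ignorance of the link costs a power of $n$. This is so even if $\theta$ is known and $X$ is independent of $Z$.

**Corollary 5.3.** *Under (A2), suppose that every $N_i\ge2$ and every $\Sigma_i$ has rank one. With $N_T=\sum_iN_i$, the minimax coefficient rate is $n^{-5/2}$, and the exact minimax half-width for $\phi^\circ$ is*

$$w_n\sim B\left\{\frac{\log n}{4f_*N_T}\right\}^2.$$

*No covariance sequence satisfying (A2) gives smaller orders.*

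## 6. Concluding remarks

Our lower bounds allow the covariance matrices to be known. They therefore limit what any method of covariance or precision estimation can achieve in this model.

The upper bounds use that knowledge, and we have not proved that they survive estimation of the $\Sigma_i$. They also require covariates that vary freely between visits. If the errors contain independent measurement noise of fixed positive variance, the $v_{ij}$ are bounded below and only constants can be improved.

## Appendix

### A.1. Preliminaries

**Lemma A.1.** *Let $T$ be the square root of the ratio of the $\mathcal N(d,1)$ density to the $\mathcal N(0,1)$ density, clipped to $[1/K,K]$ with $K\ge10$. If $\xi\sim\mathcal N(z,1)$, then*

$$ET(\xi)-1\le-(1-10/K)(1-e^{-d^2/8})+4K\min(1,z^2).$$

**Proof.** Put $a=1-e^{-d^2/8}$, and let $T_0$ be the unclipped root. At $z=0$ we have $E_0T_0=1-a$ and $E_0(T_0-1)^2=2a$. Hence

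$$E_0T\le1-a+K^{-1}P_0(T_0<1/2)\le1-a+8a/K,\qquad E_0(T-1)^2\le2a.$$

Let $p_z$ be the density of $\xi$ and $q=\sqrt{p_z}-\sqrt{p_0}$. Then $\int q^2\le2\min(1,z^2)$, and

$$\int(T-1)(p_z-p_0)=\int(T-1)(2q\sqrt{p_0}+q^2)\le2a/K+2K\int q^2.$$

Adding the bounds proves the lemma. ∎

**Lemma A.2.** *Let $\xi$ have independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$. For any vector $v$ and square matrix $M$, the total variation distance between the laws of $\xi$ and $\xi+v+M\xi$ is at most $C(|v|+\|M\|_F)$. Here $\|\cdot\|_F$ is the Frobenius norm, and $C$ does not depend on the dimension.*

**Proof.** We may assume $\|M\|_F\le1/2$. For $s\in[0,1]$, put $T_s\xi=\xi+s(v+M\xi)$, $v_s=(I+sM)^{-1}v$ and $M_s=(I+sM)^{-1}M$. Let $S_l$ be the logarithmic derivative of the density at $\xi_l$. For smooth $F$ with $|F|\le1$, integration by parts gives

$$\frac d{ds}EF(T_s\xi)=-E\Big[F(T_s\xi)\Big\{\sum_lv_{s,l}S_l+\sum_lM_{s,ll}(S_l\xi_l+1)+\sum_{l\ne l'}M_{s,ll'}S_l\xi_{l'}\Big\}\Big].$$

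The variables $S_l$, $\xi_l$ and $S_l\xi_l+1$ are centered and have finite variance. By independence, the expression in braces has $L^2$ norm at most $C(|v|+\|M\|_F)$. Now integrate over $s$. ∎

We also use two published results.

- A class of uniformly bounded functions on a compact interval with uniformly Lipschitz derivatives has sup-norm entropy $O(\delta^{-1/2})$ at radius $\delta$ (Kolmogorov and Tikhomirov (1961)).
- A union of independent negatively associated families is negatively associated. For such a family, $E\prod F_m\le\prod EF_m$ whenever the $F_m$ are nonnegative nondecreasing functions of disjoint subfamilies (Joag-Dev and Proschan (1983)).

A nonnegative random vector with at most one nonzero coordinate is negatively associated. Indeed, two nondecreasing functions of disjoint coordinates, normalized to vanish at zero, are nonnegative and have product zero.

### A.2. Proofs of propositions and theorems

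**Proof of Proposition 3.1.** We have $\Lambda\le1$ on $[-1,1]$ and $\Lambda\ge1$ elsewhere. So a small fixed bump is feasible in (3.2). If $G(0)=y\ge2$, then $G\ge1$ on an interval of length $\sqrt{y/B}$ on one side of zero. Hence $w_n\asymp h^2$.

For $t\le1$, the function $G_t(x)=t^2G(x/t)$ remains in $\mathcal G$, and

$$G_t(0)=t^2G(0),\qquad \int\Lambda(G_t)\le t\int\Lambda(G). \tag{A.1}$$

The function $\log(1-e^{-1/(2x)})$ is uniformly continuous on $[0,\infty)$. Therefore, uniformly in $n$,

$$\Lambda_\rho(y)\ge c\min(1,y^2)\ \text{ for }\rho\le1,\qquad \Lambda_\rho(y)/\Lambda(y)\to1\ \text{ as }\rho/|y|\to0. \tag{A.2}$$

We claim that for each small $\delta>0$ there are $A,\rho$ with the following property. If $G'$ is $B$-Lipschitz and $f_*\int_{-A}^A\Lambda_\rho(G)\le2$, then some $G^*\in\mathcal G$ supported in $[-A,A]$ satisfies

$$G^*(0)=G(0),\qquad f_*\int\Lambda(G^*)\le f_*\int_{-A}^A\Lambda_\rho(G)+C\delta. \tag{A.3}$$

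Call $x$ *quiet* if $|G(x)|\le\delta^2$ and $|G'(x)|\le\delta$. Consider an interval of length at most $\delta/(2B)$ with no quiet point. For $z\le\delta^2$, the part of it where $|G|\le z$ has measure at most $4z/\delta$. Indeed, if that part is nonempty, then $|G'|\ge\delta/2$ on the whole interval.

Take $z=\delta^2\min\{1,1/(16B)\}$. By (A.2), each such interval of full length contributes at least $c(\delta)>0$ to $\int\Lambda_\rho(G)$. Thus, for large $A$, there are a first quiet point $x_+\in[0,A-1]$ and a last quiet point $x_-\in[1-A,0]$.

Let $G^*=G$ between these points. Beyond them, bring $G^*$ and its derivative to zero within distance $C\delta$, keeping $|G^{*\prime\prime}|\le B$ and $|G^*|\le C\delta^2\le1$. This adds at most $C\delta$ to the integral. Next choose $z$ so small that $\{|G|\le z\}\cap(x_-,x_+)$ has measure at most $\delta$; by the bound above, the choice does not depend on $G$. Finally choose $\rho$ so that $\Lambda(y)\le(1+\delta)\Lambda_\rho(y)$ for $|y|>z$. This proves (A.3).

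For (a), apply (A.3) to a feasible $G$ with $G(0)\ge(1-\eta/3)w_n/h^2$, and then apply (A.1) with $t^2=1-\eta/3$.

If (b) failed, apply (A.3) to $\pm G$, and then (A.1) with $t^2=(1+\eta/2)^{-1}$. For small $\delta$ and $\gamma$, the result is feasible in (3.2) and exceeds the supremum, a contradiction. ∎

**Proof of Proposition 3.2.** For a fixed $m^*$, put $\Delta^*=m-m^*$. Since $\Omega_i\Sigma_i\Omega_i\preceq\Omega_i$,

$$Ee^{-\{Q(m^*)-Q(m)\}/4}\le\prod_i\left[1-\tau E\{1-e^{-\Delta_i^{*T}\Omega_i\Delta_i^*/8}\}\right]\le e^{-\tau\mathcal L(\Delta^*)/9}.$$

Summing over the net shows that $E\exp[\tau\mathcal L(\Delta)/9-\{Q(\tilde m)-Q(m)\}/4]\le\exp(C\delta_0^{-1/2})$. Apply Jensen's inequality, and compare $\tilde m$ with a net point within $\delta_0$ of $m$. This gives

$$\tau E\mathcal L(\Delta)/9\le C\delta_0^{-1/2}+N\delta_0^2D/r^2,$$

which is the first assertion.

Suppose now that $\mathcal L(\Delta)\le\delta D$. We have $(a_i^T\Delta_i)^2/s_i^2\le\Delta_i^T\Omega_i\Delta_i$. Replacing $W_{i,j(i)}$ by an independent copy and subtracting gives

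$$\sum_iE\min\{1,(\Delta(W)-\Delta(W^*))^2/s_i^2\}\le C\delta D$$

for independent $W,W^*$. Fixing a suitable value of $W^*$ proves the first part of (3.3). The second follows from $\min(1,x^2/s_i^2)\ge(r^2/s_i^2)\min(1,x^2/r^2)$.

For any small fixed $p_0$, (3.3) gives $P\{|\Delta(W)-c_\Delta|>y\}\le p_0$ with $y=Cr\sqrt\delta$. Let $X,X^*$ be conditionally i.i.d. given $Z$. Then

$$\Delta(X,Z)-\Delta(X^*,Z)=(X-X^*)^T(\beta-\tilde\beta).$$

By (A3) and the Paley–Zygmund inequality, this exceeds $c|\beta-\tilde\beta|$ in absolute value with probability at least $c$. Taking $2p_0<c$ yields $|\beta-\tilde\beta|\le Cy$. Consequently,

$$|\phi(z^T\theta)-\tilde\phi(z^T\tilde\theta)-c_\Delta|\le Cy \tag{A.4}$$

outside a subset of the unit ball of volume at most $Cp_0$.

By (A1), there are $u_0\in J$ and a fixed $d>0$ such that the ball with center $u_0\theta$ and radius $2d$ lies in the unit ball, and $|\phi'(z^T\theta)|\ge c_\phi/2$ on it. Choose a unit vector $e\perp\tilde\theta$ with $e^T\theta=\sin\angle(\theta,\tilde\theta)\ge c_\theta|\theta-\tilde\theta|$. For small $p_0$, (A.4) holds at both $z$ and $z+de$ for some $z$ within $d$ of $u_0\theta$. Subtracting gives $|\theta-\tilde\theta|\le Cy$. ∎

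**Proof of Proposition 3.3.** Put $\Gamma_{ij}=b_{ij}^T\Delta_i-\{\Delta(W_{ij})-c_\Delta\}$. It does not involve $W_{ij}$, because the $j$th entry of $b_{ij}$ is one. The conditional mean of $R_{ij}$ is

$$\phi(U_{ij})+X_{ij}^T(\beta-\tilde\beta)-c_\Delta+\Gamma_{ij},$$

which gives (3.4). By the Cauchy–Schwarz inequality, $(b_{ij}^T\Delta_i)^2\le(v_{ij}+C_b^2r^2)\Delta_i^T\Omega_i\Delta_i$. Together with (3.3) and $v_{ij}+r^2\ge s_i^2$, this gives (3.5). ∎

**Proof of Theorem 2.1.** Take $G$ from Proposition 3.1(a) with $\eta/2$ in place of $\eta$, and put $g(x)=h^2G(x/h)$. For a small fixed $\delta$, choose an interval $J_0\subset J$ with $f_\theta\le(1+\delta)f_*$ on $J_0$ and $p_0:=P(U\in J_0)\in(0,\delta]$. Place $M\asymp1/h$ disjoint windows of length $2Ah$ in $J_0$, with centers $u_m$. Fix $c_0\in(c_\phi,B_0)$ and let

$$\phi(u)=c_0u+\sum_{m=1}^M\xi_mg(u-u_m),$$

where the $\xi_m$ are independent uniform signs.

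These links lie in $\mathcal F$ for large $n$. The average of the random sum over $J$ is $O_p(h^{5/2})=o_p(w_n)$. Outside an event of vanishing probability, an estimator with the stated accuracy for either target therefore recovers all the signs. We show that the probability of doing so tends to zero.

Let $n_i$ be the number of visits of subject $i$ with index in $J_0$. The errors at its other visits are observed exactly. Given those errors, let $\Sigma_i^0$ be the covariance of the remaining ones. For every $x$ and every remaining visit $j$, we have $x^T\Sigma_i^0x\ge x_j^2v_{ij}$. Averaging over $j$ gives $\Sigma_i^0\succeq\operatorname{diag}(v_{ij})/n_i$.

Given the covariates, the data can thus be simulated from independent observations with variances $v_{ij}/n_i$. The probability of recovering all signs is then at most

$$\prod_m\Phi(\sqrt{I_m}),\qquad I_m=\sum_{i,j}n_i\,g(U_{ij}-u_m)^2/v_{ij},$$

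where $\Phi$ is the standard normal distribution function and $0/0=0$.

Now condition only on which visits fall in $J_0$, and write $E'$ for this expectation. The visits remain independent, and each meets at most one window. By negative association and $1-\Phi(x)\ge c_\delta e^{-(1+\delta)x^2/2}$,

$$E'\prod_m\Phi(\sqrt{I_m})\le\exp\Big\{-c_\delta\sum_mE'e^{-(1+\delta)I_m/2}\Big\}. \tag{A.5}$$

For every $m$, the last expectation is at least $\prod_{U_{ij}\in J_0}(1-q_{ij})$, where

$$q_{ij}=p_0^{-1}(1+\delta)^2f_*n_i\int\{1-e^{-g(x)^2/(2v_{ij})}\}\,dx=O(h).$$

The sum $\sum_{U_{ij}\in J_0}q_{ij}$ has mean at most $(1+\delta)^2(1+N\delta)(1-\gamma)\ell$, which is at most $(1-\gamma/2)\ell$ for small $\delta$. Its variance is $O(h\ell)$, since subjects are independent. With probability tending to one, the product is therefore at least $h^{1-\gamma/3}$. Then (A.5) is at most $\exp(-ch^{-\gamma/3})\to0$. ∎

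**Proof of Theorem 2.2.** We may take $\eta$ small. Choose $A,\rho,\gamma$ from Proposition 3.1. By (A.2), we can enlarge $A$ so that $f_*A\Lambda_\rho(1)\ge6$ for all $n$ and $\theta$. Part (b) remains true.

With $r=h^2$ we have $D\asymp\ell/h$. Proposition 3.2 gives $\mathcal L(\Delta)\le\ell^{-2/5}D$ with probability tending to one. On this event $|\tilde\Theta-\Theta|=o(r)$, and $\tilde w/w_n\to1$ by (A.1).

Order the subjects by increasing $\sigma_i$. By the strong law, with probability tending to one, at most $2\tau M+\ell$ of the first $M$ subjects are in the pilot, for every $M$. The contribution of subject $i$ to the numerator of $\Lambda_\rho(y)$ is comparable to $r^2y^2/(r^2y^2+\sigma_i^2+\rho^2r^2)$, which is nonincreasing in $i$. Summation by parts shows that the main sample contributes at least

$$(1-C\tau)\Lambda_\rho(y)-Ch \tag{A.6}$$

to $\Lambda_\rho(y)$, for every $y$. Condition on a split and a pilot with these properties.

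Fix a grid point $u$, and let $\nu_0\in\mathcal V_u$ be within $\zeta r$ of $\phi-c_\Delta$. For $\mu\in\mathcal V_u$, put $G(x)=(\mu-\nu_0)(u+hx)/(2r)$. Its derivative is $B$-Lipschitz.

Let $T_{ij}$ be the clipped factors comparing $\mu$ with $\nu_0$. Markov's inequality and the independence of subjects give

$$\log P(\mu\text{ beats }\nu_0)\le\sum_{i\text{ main}}\sum_jE\big[1\{j\text{ is the only visit of }i\text{ in }I_u\}(T_{ij}-1)\big].$$

Apply Lemma A.1 given the covariates. For its negative term, use (A.6) and the fact that the other visits avoid $I_u$ with probability $1-O(h)$. For its positive term, use Proposition 3.3. Since $\Gamma_{ij}$ is independent of $\tilde U_{ij}$, these terms sum to at most $CKAh\rho^{-2}\{\zeta^2+o(1)\}D$. With $f_*$ evaluated at $\tilde\theta$, we obtain

$$\frac{\log P(\mu\text{ beats }\nu_0)}{\ell}\le-\Big\{1-\frac{10}K-C\tau-o(1)\Big\}f_*\int_{-A}^A\Lambda_\rho(G)+\frac{CKA\zeta^2}{\rho^2}+o(1). \tag{A.7}$$

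Choose $K$ large and $\tau$ small, and then $\zeta$ small. If $|\mu(u)-\nu_0(u)|\ge2(1+\eta)\tilde w$, then (A.7) and Proposition 3.1(b) bound the probability by $h^{1+\gamma/2}$.

A stronger bound holds for distant $\mu$. The function $G$ is within $BA^2/2$ of an affine function, whose absolute value is at least a quarter of its maximum on half of $[-A,A]$. So if $\sup|G|$ exceeds a constant $A'$, then $|G|\ge1$ on a set of measure at least $A$. In this case (A.7) bounds the probability by $h^5$.

After rescaling the window, each member of $\mathcal V_u$ is an affine function plus $r$ times an element of a fixed compact subset of $C[-A,A]$. Hence $|\mathcal V_u|=O(h^{-3})$, and only $O(1)$ members have $\sup|G|\le A'$. The probability that $\nu_0$ fails to survive at some grid point is therefore

$$O\{(\ell/h)(h^{1+\gamma/2}+h^2)\}\to0.$$

Of any two functions, at least one beats the other. So the survivors' values at $u$ have range at most $2(1+\eta)\tilde w$, and their midrange is within $(1+\eta)\tilde w$ of $\nu_0(u)$. Including the interpolation error,

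$$\|\check\phi-(\phi-c_\Delta)\|_J\le(1+\eta)\tilde w+\zeta r+Br/\ell^2\le(1+2\eta)\tilde w.$$

On this event,

$$|\bar\phi-\phi+c_\Delta|\le\min\{|\tilde\phi-\phi+c_\Delta|,6\tilde w\}. \tag{A.8}$$

By (3.3) and $|\tilde\Theta-\Theta|=o(r)$, the right side has integral $o(r)$ over $J$. Thus $\|\hat\phi-\phi^\circ\|_J\le\hat w$. All bounds are uniform in $(\Theta,\phi)$, and renaming $\eta$ proves the first statement.

To estimate $\phi$ itself, average $Y_{i1}-X_{i1}^T\tilde\beta-\bar\phi(\tilde U_{i1})$ over the main-sample subjects with $\tilde U_{i1}\in J$. The right side of (A.8) is fixed given the pilot, so this average is $c_\Delta+o_p(r)+O_p(n^{-1/2})$. Add it to $\check\phi$. The extra error is $o_p(r)$ when $nh^4\to\infty$.

Without (A4), take $b_{i,j(i)}=a_i/a_{i,j(i)}$, and let the other $b_{ij}$ be coordinate vectors. Repeat the argument with $b_{ij}^T\Sigma_ib_{ij}$ in place of $v_{ij}$. The minimum of these variances over $j$ still lies in $[\sigma_i^2,N\sigma_i^2]$. So (3.1) holds, and $h_n$ and $w_n$ change by bounded factors. ∎

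**Proof of Theorem 2.3, upper bound.** With $r=(t/k_n)^2$, (3.1) gives $ck_n\le D\le Ct^4k_n$ and $D\sqrt r\ge ct$. Given $\delta$, choose $t$ so that $\mathcal L(\Delta)\le\delta D$ with probability at least $1-\alpha/3$. Since $\sum_i\omega_i^2=D$ and $\omega_i\le1$, we also have $\sum_{i\text{ main}}\omega_i^2\ge D/4$ with probability tending to one. Condition on a split and a pilot with these properties. The true $\Theta$ is then in the search set.

Write $e_i(\Theta)=a_i^T\varepsilon_i/s_i+z_i$, where $z_i=s_i^{-1}\sum_ja_{ij}(\phi-\tilde\phi)(U_{ij})$. Since $|(\phi-\tilde\phi)(U)-\Delta(W)|\le Cr\sqrt\delta$, we have $\sum_iE\min(1,z_i^2)\le C\delta D$. Hence

$$\sum_i\omega_iE\min(1,|z_i|)\le C\sqrt\delta\,D. \tag{A.9}$$

Symmetry of the ball gives $E\{H_\theta(W)\mid U\}=0$. The residual $e_i(\Theta)$ depends only on $U_i$ and $\varepsilon_i$. So $S(\Theta)$ would be centered if $H_{\tilde\theta}$ were replaced by $H_\theta$. Moreover,

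$$|H_{\tilde\theta}-H_\theta|\le Cr,\qquad |E\{\arctan e_i(\Theta)\mid W_i\}|\le C\min(1,|z_i|).$$

By (A.9), $|ES(\Theta)|\le CrD=o(\sqrt D)$. The variance of $S(\Theta)$ is $O(D)$, so $S(\Theta)=O_p(\sqrt D)$.

Put $V=(X^T,\tilde\phi'(U)Z^T)^T$ and $d=\Theta^*-\Theta$. Uniformly over the search set, Taylor's formula gives

$$|S(\Theta^*)-S(\Theta)+r^{-1}M_nd|\le C(\sqrt\delta+r)D|d|/r,$$

where

$$M_n=\sum_{i\text{ main}}\frac{\omega_i^2}{1+e_i(\Theta)^2}H_\theta(W_{i,j(i)})\sum_ja_{ij}V_{ij}^T.$$

We have $M_n-EM_n=O_p(\sqrt D)$. By (A.9), deleting $z_i$ from $e_i(\Theta)$ changes $EM_n$ by $O(\sqrt\delta D)$. After this deletion, the terms with $j\ne j(i)$ have mean zero. The noise $a_i^T\varepsilon_i/s_i$ has variance at most one, so

$$EM_n=c_nD\,E(H_\theta V^T)+O(\sqrt\delta D),\qquad c_n\ge c.$$

The matrix $E(H_\theta V^T)$ is bounded and block lower triangular. Its diagonal blocks are $E\operatorname{Cov}(X\mid Z)$ and $c'(I-\theta\theta^T)$, where $c'\ge c$ because $\tilde\phi\in\mathcal F$. For nearby unit vectors, $|(I-\theta\theta^T)(\theta^*-\theta)|\ge|\theta^*-\theta|/2$. Hence $|E(H_\theta V^T)d|\ge c|d|$.

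These constants do not depend on $\delta$ or $t$. Choosing $\delta$ small gives, with probability tending to one,

$$cD|\hat\Theta-\Theta|/r\le|S(\hat\Theta)-S(\Theta)|\le2|S(\Theta)|.$$

The upper bound follows because $r/\sqrt D=O(k_n^{-5/2})$. ∎

**Proof of Theorem 2.3, lower bound.** Let $k=\lceil tk_n\rceil$ with $t$ large. Call a subject *precise* if $\sigma_i\le k^{-2}$, and let $M$ be the number of precise subjects. By (3.1),

$$M\le Ck/t,\qquad \sum_{i\text{ not precise}}\sigma_i^{-2}\le Ck^5. \tag{A.10}$$

*The prior.* Take a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\chi(x-l)=1$. With $\xi$ as in Lemma A.2, put

$$\phi_\xi(u)=c_0u+c_1k^{-2}\sum_{|l|\le k+2}\xi_l\,\chi(ku-l).$$

For $c_0\in(c_\phi,B_0)$, small $c_1$ and large $n$, these links lie in $\mathcal F$. Take any $\Theta,\Theta^*\in\mathcal P$ at distance $d\le1/k$. We will show that the two mixtures over $\xi$ satisfy

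$$\mathrm{TV}\le C/t+Ck^{5/2}d. \tag{A.11}$$

*The graph.* Call two visits of precise subjects *near* if their indices under $\theta$ differ by at most $4/k$. Call the connected components of this relation *clusters*. Form a bipartite multigraph on precise subjects and clusters, with one edge for each visit.

Suppose this graph has a cycle. Within each cluster on the cycle, join its two visits by a path of near steps. This produces a closed sequence of distinct visits in which $L\ge1$ near steps form disjoint paths, and the remaining steps stay within subjects. Cutting at the near steps leaves $L$ blocks, each consisting of one or two visits of one subject. There are at most $(MN^2)^L$ such sequences, and each occurs with probability at most $(C/k)^L$. Summing over $L$ shows that the graph is a forest except with probability $C/t$.

Let $L_i$ be the number of subjects in the component of a precise subject $i$. Counting trees on subjects, with an edge when two subjects have near visits, gives

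$$P(L_i\ge L)\le\binom M{L-1}L^{L-2}(C/k)^{L-1}\le(C/t)^{L-1}. \tag{A.12}$$

*Absorbing the change of coefficients.* Suppose the graph is a forest. For an affine function of $\xi$, let $\|\cdot\|$ be the Euclidean norm of its coefficients, including the constant term. Let $z_{ij}(\xi)$ be the mean of $Y_{ij}$ under $(\Theta^*,\phi_\xi)$ minus its mean under $(\Theta,\phi_\xi)$. This is affine in $\xi$, and $\|z_{ij}\|\le Cd$.

We assign an affine function $y_{\mathcal C}$ to each cluster $\mathcal C$. Root every tree at a cluster and set $y=0$ there. Suppose subject $i$ is reached through visit $j$ from cluster $\mathcal C$. Put $\lambda_i=z_{ij}+y_{\mathcal C}$. To the cluster of each other visit $j'$ of this subject, assign

$$y=\lambda_i(\Sigma_i)_{j'j}/(\Sigma_i)_{jj}-z_{ij'}.$$

The absence of cycles makes this consistent. By (A2), the ratios are bounded. Thus every $\|\lambda\|$ and $\|y\|$ in the component of $i$ is at most $C_2^{L_i}d$, where $C_2$ does not depend on $t$.

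Define $T\xi$ by adding $k^2y_{\mathcal C}(\xi)/c_1$ to every $\xi_l$ for which $l/k$ is within $2/k$ of an index in $\mathcal C$. These sets of coordinates are disjoint, and each visit accounts for at most five coordinates. If the graph is not a forest, let $T$ be the identity and $\lambda_i=0$. For large $t$, (A.12) gives

$$E\sum_l\|(T\xi-\xi)_l\|^2\le Ck^4d^2\sum_{i\text{ precise}}EC_2^{2L_i}\le Ck^5d^2. \tag{A.13}$$

On the forest event, compare the data under $(\Theta^*,\phi_{T\xi})$ with the data under $(\Theta,\phi_\xi)$.

For a precise visit in cluster $\mathcal C$, the index moves by at most $1/k$. By the partition of unity, its mean changes by exactly $z_{ij}+y_{\mathcal C}$. The mean vector of subject $i$ therefore changes by $\lambda_i/(\Sigma_i)_{jj}$ times the $j$th column of $\Sigma_i$, where $j$ is the visit through which it was reached. Even for singular $\Sigma_i$, the Kullback–Leibler divergence is $\lambda_i^2/\{2(\Sigma_i)_{jj}\}$. The expected total over precise subjects is at most $Ckd^2$.

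The covariates of every other subject are independent of $T$, and its indices have bounded densities. The expected squared change in its mean is thus at most

$$Cd^2+Ck^{-5}E\sum_l\|(T\xi-\xi)_l\|^2\le Cd^2.$$

By (A.10), the expected total divergence over these subjects is at most $Ck^5d^2$.

Pinsker's inequality bounds the cost of this comparison by $Ck^{5/2}d$. By Lemma A.2 and (A.13), replacing the law of $T\xi$ by that of $\xi$, conditionally on the covariates, costs at most another $Ck^{5/2}d$ on average. This proves (A.11).

Choose $t$ large and $d=ck^{-5/2}$ with $c$ small, so that $\mathrm{TV}<1-2\alpha$. Every estimator then has error at least $d/2$ with probability greater than $\alpha$ under one of the mixtures. We may take $\Theta$ and $\Theta^*$ to differ only in $\beta$, or only in $\theta$. This gives both lower bounds. ∎

**Proof of Corollaries 5.1 and 5.2.** Over the visit times, $\operatorname{Var}\Psi_n(y)\le NE\Psi_n(y)$. Suppose $n^{-1}E\Psi_n(y)$ is regularly varying at zero with index $a>0$. Chebyshev's inequality and monotonicity show that $h_n$ and $k_n$ are asymptotic to the solutions of (2.1) with $E\Psi_n$ in place of $\Psi_n$. They also show that $\Lambda(y)\to|y|^a$ uniformly on compact sets. Testing (3.2) with fixed functions, and using Proposition 3.1(a) for the converse, gives

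$$w_n/h_n^2\to\sup\Big\{G(0):G\in\mathcal G,\ f_*\int|G|^a\le1\Big\}.$$

For $a=2$, scaling shows that the limit is $B^{1/5}(f_*E_*)^{-2/5}$.

For AR(1) errors, only the two neighboring visits enter the prediction, with weights in $[0,1]$. Hence (A4) holds. Let $x_\pm$ be the neighboring gaps, infinite if there is no neighbor. Then

$$\frac{\sigma^2}{v_{ij}}=\frac1{1-e^{-2\lambda x_-}}+\frac1{1-e^{-2\lambda x_+}}-1.$$

As $x\to0$, $P(x_\pm<x)\sim(N-1)x$, and both gaps are below $x$ with probability $O(x^2)$. Thus $P(1/v_{ij}>z)\sim(N-1)/(\lambda\sigma^2z)$ as $z\to\infty$. Integrating this tail gives

$$E\Psi_n(y)\sim\frac{nN(N-1)}{\lambda\sigma^2}\,y^2\log(1/y),\qquad y\downarrow0.$$

So $h_n^5\sim\lambda\sigma^2/\{2nN(N-1)\}$ and $k_n^5\asymp n\log n$. Since $nh_n^4\to\infty$, Corollary 5.1 follows.

In Corollary 5.2, $v_{ij}\sim c|t_{i1}-t_{i2}|^{2H}$ at small gaps. The same calculation gives $E\Psi_n(y)\sim c'ny^{1/H}$, and (2.1) yields the stated rates.

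Finally suppose $\theta$ and $\phi$ are known. Apply least squares to the within-subject differences of the $M$ subjects with the smallest gaps. For a large fixed $M$, (A3) makes the design well conditioned with probability as close to one as desired. The errors in these differences are $O_p(n^{-H})$. ∎

**Proof of Corollary 5.3.** Each error is a bounded multiple of any other error of the same subject. So (A4) holds and $\Psi_n(y)=N_T1\{y\ne0\}$. Hence $k_n=N_T$ and $\ell\sim\log n$, and (2.2) restricts the measure of $\{g\ne0\}$ to $L=\ell/(f_*N_T)$.

Consider a positive maximum of $g$, and the nearest points on either side where $g=g'=0$. All zeros between them are isolated, so these points are at most $L$ apart. One is within $L/2$ of the maximum, where $g'=0$ as well. The height is therefore at most $BL^2/16$, and a symmetric piecewise quadratic bump attains this value. The last assertion follows from the bounds stated after (2.1). ∎

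## References

Barron, A. R. and Cover, T. M. (1991) Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37** 1034–1054.

Berger, M., Hermann, P. and Holzmann, H. (2023) From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Bickel, P. J. and Rosenblatt, M. (1973) On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

Birgé, L. (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

Cai, L., Jin, L. and Wang, S. (2020) Oracally efficient estimation and simultaneous inference in partially linear single-index models for longitudinal data. *Electron. J. Stat.* **14** 2395–2438.

Cai, Q. and Wang, S. (2019) Efficient estimation in partially linear single-index models for longitudinal data. *Scand. J. Stat.* **46** 116–141.

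Cao, H., Liu, W. and Zhou, Z. (2018) Simultaneous nonparametric regression analysis of sparse longitudinal data. *Bernoulli* **24** 3013–3038.

Chen, J., Li, D., Liang, H. and Wang, S. (2015) Semiparametric GEE analysis in partially linear single-index models for longitudinal data. *Ann. Statist.* **43** 1682–1715.

Donoho, D. L. (1994) Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

Donoho, D. L. and Liu, R. C. (1991) Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

Gaïffas, S. (2007) Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* **77** 782–794.

Huber, P. J. (1965) A robust version of the probability ratio test. *Ann. Math. Statist.* **36** 1753–1758.

Joag-Dev, K. and Proschan, F. (1983) Negative association of random variables, with applications. *Ann. Statist.* **11** 286–295.

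Kolmogorov, A. N. and Tikhomirov, V. M. (1961) ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2* **17** 277–364.

Korostelev, A. P. (1993) An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

Lin, X. and Carroll, R. J. (2006) Semiparametric estimation in general repeated measures problems. *J. Roy. Statist. Soc. Ser. B* **68** 69–88.

Wang, N. (2003) Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **90** 43–52.

Wang, N., Carroll, R. J. and Lin, X. (2005) Efficient semiparametric marginal estimation for longitudinal/clustered data. *J. Amer. Statist. Assoc.* **100** 147–157.

Yatchew, A. (1997) An elementary estimator of the partial linear model. *Econom. Lett.* **57** 135–143.
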